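# The Alignment Classifier: The Exact Value of a Label Metric with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a problem with many classes, we often know how far apart the classes are before seeing any data. The tree loss of Wang and Izbicki (2022) exploits such a label metric by compressing it into a tree. They test it on a Gaussian mixture whose metric is known exactly or with noise, which raises the question of how much any learner could gain from that metric.

We answer this question exactly when the number of classes $k$ is proportional to the dimension $d$. We give a formula for the smallest achievable cross entropy, a sharp threshold for accuracy, and a spectral classifier that attains both. An exact metric multiplies the effective sample size by a factor between $\max(1,k/d)$ and $1+2k/d$. A tree keeps none of this gain: asymptotically, no learner that sees the metric only through a tree improves on the class means. In an explicit range of sample sizes, every such learner has accuracy tending to 0, while ours has accuracy tending to 1.

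## 1 Introduction

Wang and Izbicki (2022) build a cover tree from a metric on the labels and make nearby classes share parameters. For $n$ examples and doubling dimension $c>1$, they state a generalization bound of order $\sqrt{k^{1-1/c}/n}$, in place of the usual $\sqrt{k/n}$. They support it with experiments on a mixture of $k$ Gaussians with random centers, where the metric is the distance between centers. Neither the bound nor the experiments show how much of the metric's value the tree captures.

We determine the Bayes risk of their model when $k/d\to\alpha$, for every sample size ratio and every level of metric noise. In this limit all distances agree up to a factor $1+o(1)$. Hence $c=\log_2k$, and the doubling bound promises no improvement. The metric is nevertheless valuable. An exact metric is worth a factor $1+\alpha$ in sample size when data are scarce. When data are plentiful, it is worth $2/(2-\alpha)$ for $\alpha\le1$ and $2\alpha$ for $\alpha\ge1$. Our lower bound shows that no loss function, parameterization or optimizer can do better. The corresponding factor for a tree is 1.

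Section 2 reviews the closest results, and Section 3 defines the model. Section 4 describes the optimal classifier. Section 5 states the bounds, and Section 6 applies them to the synthetic experiments of Wang and Izbicki. All proofs are in the Appendix.

## 2 Related Work

One line of work builds label similarity into a classifier. Besides the tree loss, it includes SimLoss (Kobs et al., 2020) and methods that align features with label embeddings (Frome et al., 2013). These papers propose particular methods. We characterize the best possible one, and we know of no earlier exact risk for classification with a label metric.

A second line of work estimates large matrices by shrinking their spectra (Ledoit and Péché, 2011; Bun et al., 2016). Troiani et al. (2022) and Pourkamali and Macris (2024) treat rectangular signals whose prior is rotation invariant on both sides. Conditioning on a metric destroys the invariance on the label side. The closest work is by Benaych-Georges et al. (2023), who clean the singular values of an empirical cross-covariance matrix. We take from this literature the idea of reading a shrinkage function off resolvent traces. For our problem we find that function in closed form, prove it optimal among all estimators, and compute the resulting classification risk.

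Our analysis involves a product of two correlated Gaussian matrices. Akemann and Strahov (2016) studied the complex version of this product. Silva and Zhang (2020) found a quartic spectral curve for it in the asymptotically square case, which suggested the quartic used here. One factor of our quartic is the large-dimension equation of Brézin and Gross (1980) for a group integral in an external field. Guionnet and Huang (2021) give variational formulas for such integrals, but our proof does not need to evaluate them.

## 3 Problem Setting

We use the model of Wang and Izbicki (2022, Sections 6.1.1 and 6.1.5). The matrix $W\in\mathbb R^{k\times d}$ has independent standard normal entries and rows $\mathbf w_i$. An example of class $y$ is $\mathbf x\sim\mathcal N(\mathbf w_y,\sigma^2I)$. The training set has $n/k$ examples per class, and the test label is uniform. (Appendix A.5 also covers uniformly random training labels.) Put
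$$s=\frac{n}{k\sigma^2},\qquad t=\sqrt{\frac{s}{1+s}},\qquad \beta=\frac d{\sigma^2}.$$
Let $M$ be $t$ times the matrix of class means. It is a sufficient statistic. Its entries are standard normal and have correlation $t$ with those of $W$.

The label metric lists the Euclidean distances between the rows of
$$A=\frac{(1-\epsilon)W+\epsilon W'}{\sqrt{(1-\epsilon)^2+\epsilon^2}},$$
where $W'$ is an independent copy of $W$. The metric is *exact* if $\epsilon=0$. The entries of $A$ have correlation $r=(1-\epsilon)/\sqrt{(1-\epsilon)^2+\epsilon^2}$ with those of $W$, and correlation $\tau=rt$ with those of $M$.

A *metric learner* is any procedure that sees the training set and the metric. A *tree learner* sees the training set and a rooted tree with $k$ labeled leaves and at most $2k$ nodes. The tree may be any randomized function of $(W,W')$. Training with the tree loss is one example of a tree learner. All learners know $\sigma$ and $\epsilon$, and all risks are averaged over $(W,W')$.

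Let $\mathcal D$ be everything the learner sees, and let $\bar W=\mathbb E[W\mid\mathcal D]$. The *quality* of this information is
$$q_d=\frac{\mathbb E\|\bar W\|_F^2}{kd}=1-\min_{\hat W}\frac{\mathbb E\|\hat W(\mathcal D)-W\|_F^2}{kd}.$$

## 4 The Alignment Classifier

The metric determines the rows of $A$ up to a rigid motion. The alignment classifier reconstructs this configuration and uses the data to orient it.

### 4.1 The Shrinkage Function

For $\alpha>0$ and $0<\tau<1$, define
$$\psi(\zeta)=\frac{\zeta}{1-\zeta^2}-\frac{\alpha\tau^2\zeta}{1-\tau^2\zeta^2}.\tag{1}$$
For $f>0$, the equation $\psi(\zeta)=f$ is a quartic. It has exactly one root $u(f)$ in $(0,1)$ and exactly one root $v(f)$ in $(1/\tau,\infty)$; see Appendix A.3. The other two roots are real or complex conjugate. Let $\varrho(f)$ be the absolute value of their imaginary parts. We set $u(0)=0$.

### 4.2 The Classifier

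Put $\kappa=\tau/(1-\tau^2)$ and $\gamma=r(1-t^2)/(1-\tau^2)$.

1. Find $\Phi\in\mathbb R^{k\times d}$ whose rows sum to zero and have the given pairwise distances.
2. Compute the singular value decomposition $\kappa\Phi^TM/d=\sum_if_i\mathbf a_i\mathbf b_i^T$.
3. Set
$$\hat A=\Phi\sum_iu(f_i)\,\mathbf a_i\mathbf b_i^T,\qquad \hat W=tM+\gamma(\hat A-\tau M).\tag{2}$$
4. Predict with the softmax of $\hat W\mathbf x/\sigma^2$.

The output does not depend on the choice of $\Phi$. For an exact metric, $\hat W=\hat A$.

### 4.3 Intuition

Taking $u\equiv1$ would give the Procrustes rotation (Schönemann, 1966), which trusts every singular direction fully. The function $u$ measures how much trust each direction deserves. The first term of (1) is what one gets when estimating a single unit vector in noise. The second term is the help from the other directions: once most of a rotation is known, orthogonality constrains the rest.

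### 4.4 Implementation Notes

Step 1 is classical multidimensional scaling, and each $u(f_i)$ can be found by bisection. Beyond computing the class means, the method needs two matrix decompositions. It has no step size or regularization parameter to tune.

## 5 Theoretical Results

We first bound the quality available to each kind of learner, and then convert quality into classification risk. The bound for trees holds at every problem size.

**Lemma 1.** *If the side information takes at most $N$ values, then*
$$\frac{N^{-2/(kd)}}{1+s}\le1-q_d\le\frac1{1+s}.$$
*For tree learners, the left side is at least $(2k)^{-4/d}/(1+s)$.*

The remaining results are asymptotic.

**Assumption 1.** *As $d\to\infty$, the ratio $k/d$ tends to $\alpha\in(0,\infty)$, and $s$ tends to a limit in $(0,\infty)$, also written $s$. The noise level $\epsilon\in[0,1)$ is fixed.*

By Lemma 1, the quality of every tree then tends to
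$$q_{\rm tree}=\frac s{1+s},$$
which the class means already achieve. Our main result gives the quality of the metric itself.

**Theorem 1.** *Under Assumption 1, the quality for metric learners tends to*
$$q_{\rm metric}=t^2+\gamma^2(q_0-\tau^2),\qquad q_0=\frac{2(1-\tau^2)}{\pi\alpha}\int_0^\infty u(f)^2\,f\,v(f)\,\varrho(f)\,df.\tag{3}$$
*The estimate (2) satisfies $\mathbb E\|\hat W-\bar W\|_F^2=o(kd)$. For an exact metric, $q_{\rm metric}=q_0$.*

Accuracy passes from 0 to 1 when $\beta$ is of order $\log k$, so we consider separations up to that order.

**Assumption 2.** *$\beta\ge1$ and $\beta=O(\log k)$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $q=q_{\rm metric}$ for metric learners, $q=q_{\rm tree}$ for tree learners, and $q=1$ for learners that are told $W$. In each case:*

*(a) The smallest expected test cross entropy is $(\log k-\beta q/2)_++o(\beta)$.*

*(b) If $\limsup\beta q/(2\log k)<1$, the accuracy of every learner tends to 0. If $\liminf\beta q/(2\log k)>1$, accuracy tending to 1 is achievable.*

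*Both optima are attained by the softmax of $\hat W\mathbf x/\sigma^2$, with $\hat W$ equal to (2), $tM$ and $W$ respectively.*

In particular, for $\beta\le2\log k$, the optimal generalization error against the best linear softmax is $\beta(1-q)/2+o(\beta)$.

To reach quality $q$ without a metric, one needs $s=q/(1-q)$. The metric therefore multiplies the effective sample size by
$$\Gamma=\frac{q_{\rm metric}}{s\,(1-q_{\rm metric})}.$$
We also compare with *linear sharing*, meaning estimates $\hat W=KM$ in which the $k\times k$ matrix $K$ is any function of the metric.

**Corollary 1.** *For an exact metric and all $\alpha,s>0$,*
$$\max(1,\alpha)<\Gamma\le1+\alpha+\alpha q_{\rm metric}<1+2\alpha.$$
*Moreover,*
$$\lim_{s\to0}\Gamma=1+\alpha,\qquad \lim_{s\to\infty}\Gamma=\begin{cases}2/(2-\alpha),&\alpha\le1,\\ 2\alpha,&\alpha\ge1.\end{cases}$$
*The same factor computed from the squared error of the best linear sharing tends to $\max(1,\alpha)$ as $s\to\infty$.*

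*For $0<\epsilon<1$, we have $\Gamma>1$, with limit $1+\alpha r^4$ as $s\to0$ and limit 1 as $s\to\infty$.*

## 6 The Synthetic Experiments Revisited

This section applies the results above. It contains no new simulations.

### 6.1 Data Regimes

Take an exact metric with $k=10d$, $\beta=4\log k$ and $s=1/5$. The accuracy threshold is $q=1/2$. Here $q_{\rm tree}=1/6$, while Corollary 1 gives $q_{\rm metric}>2/3$. Every tree learner thus has accuracy tending to 0, and the alignment classifier has accuracy tending to 1. The same holds for all $1/10\le s<1$. For $s\le1/21$, every metric learner fails as well.

### 6.2 Tree Shapes

No choice of tree changes the limiting risk. Any advantage that the tree loss keeps over another training method in this limit is also available from the class means. At the baseline size $k=10$, $d=64$ of Wang and Izbicki, Lemma 1 shows that a tree lowers the optimal squared error by less than 18%. General linear sharing does help, but it can still need twice as many examples as the optimum.

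### 6.3 Metric Quality

Formula (3) gives the optimal curve as a function of $\epsilon$. With scarce data, the benefit decays as the fourth power of the correlation $r$. With plentiful data, only an exact metric retains a constant factor gain.

## 7 Conclusion

In the Gaussian model used to test the tree loss, the value of a label metric is governed by the rational function (1). A spectral classifier obtains all of this value, and a tree obtains none of it. These conclusions are for $k$ proportional to $d$. They do not rule out gains from trees when the labels have a low-dimensional or hierarchical structure.

## A Theoretical Results (Supplement)

We list the standard facts that we use, and then prove the results in order. The quantities $t,\tau,\kappa,\gamma$, and $u(f)$ for $f>0$, are continuous in $(\alpha,s)$. We therefore use the same symbols for their values at finite $d$ and for their limits.

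### A.1 Background

Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian $k\times d$ matrices, with $k/d\to\alpha$. For a matrix, $\|\cdot\|$ denotes the operator norm.

**(F1)** We have $\mathbb P(\|Z\|>\sqrt k+\sqrt d+x)\le e^{-x^2/2}$. For a standard Gaussian vector $\xi\in\mathbb R^m$, a fixed matrix $R$ with $\|R\|\le1$, and $0<x<1$, the Hanson–Wright inequality gives $\mathbb P(|\xi^TR\xi-\operatorname{tr}R|>mx)\le Ce^{-mx^2/C}$ (Vershynin, 2018).

**(F2)** The normalized trace of any fixed product of matrices $Z_a^TZ_b/d$ converges in probability to a constant. This follows from Wick's formula; see also Benaych-Georges (2009).

**(F3)** The spectral law of $Z^TZ/d$ tends to a law $\nu$ with an atom $(1-\alpha)_+$ at zero and a density elsewhere. Its first two moments are $\alpha$ and $\alpha(1+\alpha)$. For $x>0$, the number $m(x)=\int(x+x')^{-1}d\nu(x')$ is the unique positive solution of $xm+\alpha m/(1+m)=1$ (Marchenko and Pastur, 1967).

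**(F4)** A function of a Haar matrix in $SO(m)$ that is $L$-Lipschitz in Frobenius norm is sub-Gaussian about its mean, with variance proxy $CL^2/m$ (Meckes, 2019).

**(F5)** For $P_0=\mathcal N(\mathbf w,\sigma^2I)$, we have $\mathrm{KL}(P\|P_0)\le\frac{\sigma^2}2\mathbb E_P\|\nabla\log(dP/dP_0)\|^2$ (Gross, 1975).

The norm bound in (F1) supplies uniform integrability whenever we pass from convergence in probability to convergence of expectations.

### A.2 Proof of Lemma 1

The estimate $tM$ has squared error $1/(1+s)$ per entry, which gives the upper bound.

Given the training set, $W$ has differential entropy $\frac{kd}2\log\frac{2\pi e}{1+s}$. Conditioning on a variable with $N$ values lowers this by at most $\log N$. Since Gaussians maximize entropy for a given second moment, the entropy of $W$ given $\mathcal D$ is at most $\frac{kd}2\log(2\pi e(1-q_d))$ (Cover and Thomas, 2006). Comparing the two gives the lower bound.

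A tree is described by a parent map $[2k]\to[2k]$, so $N\le(2k)^{2k}$. ∎

### A.3 The Spectrum of the Cross-Covariance

We first verify the claims about the roots. Write
$$\psi(\zeta)=\frac{\zeta}{1-\zeta^2}\left(1-\alpha\tau^2\frac{1-\zeta^2}{1-\tau^2\zeta^2}\right).$$
On $(0,1)$ both factors have positive derivative and the first is positive. So $\psi'>0$ wherever $\psi>0$, and $\psi$ runs from $0$ to $+\infty$. On $(1/\tau,\infty)$ both factors have positive derivative and the first is negative. So $\psi'<0$ wherever $\psi>0$, and $\psi$ runs from $+\infty$ to $0$. Hence $u(f)$ and $v(f)$ exist, are unique, and are simple roots. In particular, they are real analytic in $f>0$.

Let $F=\kappa A^TM/d=\sum_{i=1}^df_i\mathbf a_i\mathbf b_i^T$ be a full singular value decomposition, and define
$$\mu_d=\frac1d\sum_i\delta_{f_i},\qquad \vartheta_d=\frac1d\sum_if_i\,\mathbf a_i^T\mathbf b_i\,\delta_{f_i},\qquad \omega_d=\frac1{kd}\sum_i\|A\mathbf a_i\|^2\delta_{f_i}.$$
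The even moments of these measures are normalized traces. Their supports and total variations are bounded with probability tending to 1. By (F2), they converge weakly in probability to deterministic, compactly supported measures $\mu,\vartheta,\omega$.

**Lemma 2.** *On $(0,\infty)$,*
$$d\mu=\tfrac2\pi\varrho(f)\,df,\qquad d\vartheta=f\,u(f)\,d\mu,\qquad d\omega=\tfrac{1-\tau^2}{\alpha}\,f\,v(f)\,d\mu.$$
*Also $\mu(\{0\})=(1-\alpha)_+$ and $\omega((0,\infty))=1$. The restrictions of $\mu_d$ and $\omega_d$ to $(0,\infty)$ converge weakly in probability on $(0,\infty)$.*

*Proof.* **Step 1: resolvent equations.** Put $\eta=\kappa\tau=\tau^2/(1-\tau^2)$ and
$$g=\int\frac{z\,d\mu}{z^2-f^2},\qquad h=\int\frac{d\vartheta}{z^2-f^2},\qquad B=\eta\alpha\int\frac{z\,d\omega}{z^2-f^2}.$$
These functions of $z$ are analytic outside some interval $[-L,L]$. Let $A_c$ and $M_c$ be the $c$th rows of $A$ and $M$, written as columns, and set
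$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P_c=\frac1{\sqrt d}\begin{pmatrix}A_c&0\\0&M_c\end{pmatrix},\qquad H=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}=\kappa\sum_{c=1}^kP_cJP_c^T.$$

Fix a purely imaginary $z$ of large modulus, and let $R=(z-H)^{-1}$. The $2\times2$ matrix of normalized traces of the blocks of $R$ tends to $gI+hJ$.

Let $R_c$ be the resolvent with term $c$ removed. It is independent of $P_c$, has norm at most $1/|z|$, and differs from $R$ by a matrix of rank at most 2. By (F1) and a union bound, the bilinear forms of its blocks in $A_c/\sqrt d$ and $M_c/\sqrt d$ are within $o(1)$ of their conditional means, uniformly in $c$, with probability tending to 1. In particular,
$$P_c^TR_cP_c\to N:=gI+\tau hJ.$$

The resolvent identity gives $RP_c=R_cP_c(I-\kappa JP_c^TR_cP_c)^{-1}$. The inverse is bounded because $|z|$ is large. Write
$$K=(I-\kappa JN)^{-1}J=K_0I+K_1J,\qquad l=\alpha K_1.$$
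Then $P_c^TRP_c\to N(I-\kappa JN)^{-1}=(K-J)/\kappa$. The average over $c$ of the upper left entry of $P_c^TRP_c$ equals $\int z(z^2-f^2)^{-1}d\omega_d$. Hence $B=\tau\alpha K_0$.

The block traces of $R_cP_cKP_c^T$ tend to $(gI+hJ)(K_0I+\tau K_1J)$. Taking normalized block traces in $zR-I=RH$ therefore gives
$$z(gI+hJ)-I=\kappa\alpha\,(gI+hJ)(K_0I+\tau K_1J).$$
We compare coefficients of $I$ and $J$ in this identity and in $(I-\kappa JN)K=J$:
$$\begin{aligned}zg-1&=(1+\eta)gB+\eta hl,& zh&=(1+\eta)hB+\eta gl,\\ l-\alpha&=(1+\eta)gB+\eta hl,& B&=\eta hB+\eta gl.\end{aligned}$$
Since $1+1/\eta=\tau^{-2}$, these imply
$$\begin{aligned}l&=zg-1+\alpha,& gl+zh&=\tau^{-2}B,\\ \tau^{-2}gB+hl&=(\tau^{-2}-1)(zg-1),& zh&=(1+h)B.\end{aligned}\tag{4}$$
Take the first equation as the definition of $l$. By analyticity, (4) then holds for all $z\notin[-L,L]$.

**Step 2: factorization.** The monic form of the equation $\psi(\zeta)=z$ is
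$$\zeta^4+\frac{1-\alpha}z\zeta^3-(1+\tau^{-2})\zeta^2+\frac{\alpha-\tau^{-2}}z\zeta+\tau^{-2}=0.\tag{5}$$
Its left side equals
$$\Big(\zeta^2+g\zeta-1-h\Big)\Big(\zeta^2-\frac lz\zeta-\tau^{-2}\Big(1-\frac Bz\Big)\Big).\tag{6}$$
Indeed, the four equations of (4), read row by row, match the coefficients of $\zeta^3,\zeta^2,\zeta$ and $1$.

As $z\to+\infty$, the roots of the first factor tend to $\pm1$ and those of the second tend to $\pm1/\tau$. Meanwhile $u(z)\to1$ and $v(z)\to1/\tau$. So for large real $z$, the first factor has the root $u(z)$ and the second has the root $v(z)$.

Extend $u$ and $v$ analytically to a thin complex neighborhood of $(0,\infty)$. By the identity theorem, throughout the upper half of this neighborhood,
$$h=u^2-1+ug,\qquad B=z+\tau^2v\,(zg-1+\alpha-zv).\tag{7}$$

**Step 3: inversion.** By (6), $g=-u-\zeta_*$, where $\zeta_*$ is one of the two remaining roots of (5). Thus $g$, $h$ and $B$ stay bounded as $z$ approaches a compact subset of $(0,\infty)$ from above. Since $\operatorname{Im}g\le0$ there, we have $\operatorname{Im}g\to-\varrho(f)$ as $z\to f$. By (7),
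$$\operatorname{Im}h\to-u(f)\varrho(f),\qquad \operatorname{Im}B\to-\tau^2f\,v(f)\varrho(f).$$
Stieltjes inversion gives the three densities.

**Step 4: the origin.** Let $z\to0$ along the imaginary axis, so that $zg\to\mu(\{0\})$. By (5), the four roots multiplied by $z$ tend to $0,0,0,\alpha-1$. Since $-g$ is a sum of two roots, $\mu(\{0\})\in\{0,1-\alpha\}$.

Almost surely $F$ has rank $\min(k,d)$, so $\mu(\{0\})\ge(1-\alpha)_+$. It follows that $\mu(\{0\})=(1-\alpha)_+=\lim\mu_d(\{0\})$. Hence no mass of $\mu_d$ escapes from $(0,\infty)$ to the origin. The same is true of $\omega_d\le(\|A\|^2/k)\mu_d$.

Finally, if $f_i=0$ then $k<d$ and $M^T$ is injective, almost surely, so $A\mathbf a_i=0$. Therefore $\omega_d((0,\infty))=\|A\|_F^2/(kd)\to1$. ∎

### A.4 Proof of Theorem 1

**Step 1: centering.** Choose an orthonormal basis of $\mathbb R^k$ whose last vector is proportional to $\mathbf 1$. In this basis, knowing the metric is equivalent to knowing the Gram matrix of the first $k-1$ rows of $A$. The last rows of $W,A,M$ are independent of the other rows and contribute $O(d)$ to all expected squared norms. We may therefore discard them, rename $k-1$ as $k$, and assume that the learner sees $M$ and $AA^T$.

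**Step 2: the posterior.** Let $Q$ be an independent Haar matrix in $O(d)$, and put $\Phi=AQ^T$. Given $(A,M)$, the law of $\Phi$ depends only on $AA^T$. So
$$\bar A:=\mathbb E[A\mid AA^T,M]=\Phi\,\mathbb E[Q\mid\Phi,M].$$
The matrices $\Phi$ and $Q$ are independent, and $M=\tau\Phi Q+\sqrt{1-\tau^2}\,Z$ with $Z$ independent of both. The posterior density of $Q$ is thus proportional to $\exp(d\langle\tilde F,Q\rangle)$, where
$$\tilde F=\kappa\Phi^TM/d=\sum_if_i\tilde{\mathbf a}_i\mathbf b_i^T.$$
Since $\tilde F=QF$, the vectors $\mathbf a_i=Q^T\tilde{\mathbf a}_i$ and $\mathbf b_i$ are singular vectors of $F$.

In the bases $(\tilde{\mathbf a}_i)$ and $(\mathbf b_i)$, the posterior is invariant under conjugation by diagonal sign matrices. Its mean is therefore diagonal:
$$\mathbb E[Q\mid\Phi,M]=\sum_ip_i\tilde{\mathbf a}_i\mathbf b_i^T,\qquad p_i=\partial_i\phi(f_1,\dots,f_d),\qquad \phi=\frac1d\log\int_{O(d)}e^{d\sum_jf_jO_{jj}}\,dO.$$
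Clearly $|p_i|\le1$. The function $\phi$ is even in each coordinate, so $p_i=0$ when $f_i=0$. It is also symmetric and convex. Comparing its gradients at two points that differ by a transposition gives
$$f_i\ge f_j\ \Longrightarrow\ p_i\ge p_j.\tag{8}$$

**Step 3: identifying the $p_i$.** We have $p_i=\mathbb E[\mathbf a_i^T\mathbf b_i\mid\Phi,M]$. For continuous $\chi$ with compact support in $(0,\infty)$, Lemma 2 then gives
$$\frac1d\sum_i\chi(f_i)f_ip_i=\mathbb E\Big[\int\chi\,d\vartheta_d\Bigm|\Phi,M\Big]\to\int\chi fu\,d\mu\quad\text{in }L^1.\tag{9}$$
This controls only local averages of the $p_i$. We use (8) to strengthen it to
$$\frac1d\sum_i\big(p_i-u(f_i)\big)^2\to0\quad\text{in probability}.\tag{10}$$

From any subsequence, pass to one along which two things hold almost surely: the convergence of $\mu_d$ on $(0,\infty)$, and (9) for a countable dense family of $\chi$. Fix such an outcome. By (8), there are nondecreasing functions $p^{(d)}:[0,\infty)\to[-1,1]$ with $p^{(d)}(f_i)=p_i$. By Helly's theorem, every further subsequence has a subsequence on which they converge pointwise to a nondecreasing function $p$.

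If $p$ is continuous at $f$, monotonicity gives $p^{(d)}(f^{(d)})\to p(f)$ whenever $f^{(d)}\to f$. The discontinuities of $p$ in $(0,\infty)$ are countable, hence $\mu$-null. The extended continuous mapping theorem and (9) now give $\int\chi fp\,d\mu=\int\chi fu\,d\mu$. So $p=u$ holds $\mu$-almost everywhere on $(0,\infty)$.

The same theorem then gives $\int_{(0,\infty)}(p^{(d)}-u)^2d\mu_d\to0$. The terms with $f_i=0$ vanish, so (10) follows.

**Step 4: the risk.** By (10),
$$\mathbb E\|\hat A-\bar A\|_F^2\le\mathbb E\Big[\|A\|^2\sum_i(p_i-u(f_i))^2\Big]=o(kd).$$
By Lemma 2,
$$\frac{\|\hat A\|_F^2}{kd}=\int u^2\,d\omega_d\to\int u^2\,d\omega=q_0.$$
Gaussian regression gives $\mathbb E[W\mid A,M]=tM+\gamma(A-\tau M)$, so $\bar W=tM+\gamma(\bar A-\tau M)$. Also $\mathbb E\langle\bar A-\tau M,M\rangle=\mathbb E\langle A-\tau M,M\rangle=0$. Hence $q_d\to t^2+\gamma^2(q_0-\tau^2)$. The claim about $\hat W$ follows from $\hat W-\bar W=\gamma(\hat A-\bar A)$. ∎

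### A.5 Proof of Theorem 2

Let $\hat W$ be the estimate named in the theorem. In all three cases, $q_d\to q$ and $\mathbb E\|\hat W-\bar W\|_F^2=o(kd)$. For metric learners this is Theorem 1. For tree learners it follows from Lemma 1, uniformly over the choice of tree.

**Step 1: inner products.** Let $\Delta$ be the largest absolute entry of the two matrices $\hat WW^T/d-qI$ and $\hat W\hat W^T/d-qI$. We claim that $\mathbb E\Delta\to0$.

Let $S$ be either $\hat WW^T/d$ or $\hat W\hat W^T/d$. Its operator norm has bounded moments, and $\mathbb E\operatorname{tr}S/k\to q$.

The trace also concentrates. For $\hat W=tM$ or $W$, this is (F2). For (2), approximate $u$ in $L^2(\mu)$ by an odd polynomial, which is possible because $u(0)=0$ and $\mu$ has compact support. By Lemma 2 and Cauchy–Schwarz, this changes $\operatorname{tr}S/k$ by an arbitrarily small amount in the limit. Fact (F2) applies to the polynomial version. Thus $\operatorname{tr}S/k\to q$ in $L^1$.

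Now let $O$ be an independent Haar rotation of $\mathbb R^k$ that fixes $\mathbf 1$. Multiplying $W,A,M$ on the left by $O$ preserves their joint law and sends $\hat W$ to $O\hat W$. So $S$ has the same law as $OSO^T$. Given $S$, entry $(i,j)$ of $OSO^T$ is $2\|S\|$-Lipschitz in $O$ and has mean $\delta_{ij}\operatorname{tr}S/k$ up to an error of at most $C\|S\|/k$. By (F4), the expected largest deviation from these means is at most $C\|S\|\sqrt{\log k/k}$. This proves the claim.

**Step 2: upper bounds.** Condition on $W$, $\mathcal D$ and the test label $y$. The score of class $j$ is within $\beta\Delta$ of $\beta q\mathbf 1_{j=y}+\xi_j$, where $\xi_j$ is a centered Gaussian with variance at most $\beta(q+\Delta)$. Put $\Sigma=\sum_{j\ne y}e^{\xi_j}$, so that $\mathbb E\Sigma\le(k-1)e^{\beta(q+\Delta)/2}$. The conditional expected loss is at most
$$2\beta\Delta-\beta q+\mathbb E\log\big(e^{\beta q+\xi_y}+\Sigma\big).$$

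By passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity. In the first case, Jensen's inequality bounds the loss by
$$\log(k-1+e^{\beta q})-\frac{\beta q}2+\frac52\beta\Delta.$$
In the second case, we use
$$\log\big(e^{\beta q+\xi_y}+\Sigma\big)\le\max(\beta q,\log\mathbb E\Sigma)+|\xi_y|+\log\Big(1+\frac{\Sigma}{\mathbb E\Sigma}\Big),$$
whose last term has mean at most $\log2$. In both cases, Step 1 shows that the expected loss is at most $(\log k-\beta q/2)_++o(\beta)$.

For accuracy, fix $0<\delta<q/3$. When $\Delta\le\delta$, an error requires $\xi_y\le-\beta\delta$ or $\max_{j\neq y}\xi_j\ge\beta(q-3\delta)$. These events have total probability at most
$$\exp\Big(-\frac{\beta\delta^2}{2(q+\delta)}\Big)+k\exp\Big(-\frac{\beta(q-3\delta)^2}{2(q+\delta)}\Big).$$
If $\liminf\beta q/(2\log k)>1$, this tends to zero for small $\delta$.

**Step 3: Gaussian approximation of the test point.** Let $P$ be the true law of $(\mathcal D,y,\mathbf x)$. Let $\tilde P$ have the same law of $(\mathcal D,y)$, but with $\mathbf x\sim\mathcal N(\bar{\mathbf w}_y,\sigma^2I)$. Differentiating the Gaussian mixture gives
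$$\nabla_{\mathbf x}\log\frac{dP}{d\tilde P}=\frac{\mathbb E[\mathbf w_y\mid\mathcal D,y,\mathbf x]-\bar{\mathbf w}_y}{\sigma^2}.$$

Add one more example of each class to $\mathcal D$, and let $\bar W^+$ and $q_d^+$ be the new posterior mean and quality. We may regard $\mathbf x$ as the added example of class $y$. By (F5) and Jensen's inequality,
$$\mathrm{KL}(P\|\tilde P)\le\frac{\mathbb E\|\bar W^+-\bar W\|_F^2}{2\sigma^2k}=\frac\beta2\,(q_d^+-q_d)=o(\beta).\tag{11}$$
For the last equality, note that the added examples change $s$ by $\sigma^{-2}=\beta/d\to0$. So $q_d^+$ and $q_d$ have the same limit.

**Step 4: lower bound on cross entropy.** Every learner has expected loss at least $H(y\mid\mathbf x,\mathcal D)=\log k-I(y;\mathbf x\mid\mathcal D)$, which is nonnegative. Given $(\mathcal D,y)$, the mean of $\mathbf x$ is $\bar{\mathbf w}_y$. Therefore
$$I(y;\mathbf x\mid\mathcal D)\le\mathbb E\,\mathrm{KL}\big(P_{\mathbf x\mid\mathcal D,y}\,\|\,\mathcal N(0,\sigma^2I)\big)=\mathrm{KL}(P\|\tilde P)+\frac{\beta q_d}2.$$
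With (11), this proves (a).

**Step 5: upper bound on accuracy.** We use the standard strong converse argument from channel coding. Suppose that $\beta q\le2(1-2\delta)\log k$ for some fixed $\delta>0$. Put $\theta=\|\bar{\mathbf w}_y\|^2/\sigma^2$. By Step 1 and the closeness of $\hat W$ to $\bar W$, we have $\theta/\beta\to q$ in probability. So the event $\{\theta\le2(1-\delta)\log k\}$ has probability tending to 1. Let $\mathcal E$ be its intersection with the event that the learner is correct.

Let $P_0$ be the law under which $\mathbf x\sim\mathcal N(0,\sigma^2I)$ independently of $(\mathcal D,y)$. Then $P_0(\mathcal E)\le1/k$. Under $\tilde P$, the variable $\log(d\tilde P/dP_0)$ is conditionally $\mathcal N(\theta/2,\theta)$. Splitting according to whether it exceeds $(1-\delta/2)\log k$ gives
$$\tilde P(\mathcal E)\le k^{-\delta/2}+k^{-\delta^2/16}.$$
By data processing, (11) and Assumption 2,
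$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|\tilde P)+\log2}{\log(1/\tilde P(\mathcal E))}\to0.$$
This proves (b). ∎

**Random training labels.** Theorem 2 also holds when the training labels are independent and uniform. Since $n/k=s\sigma^2=\Omega(d/\log k)$, a Chernoff bound puts all class counts within $(1\pm d^{-1/4})n/k$, except with probability $o(1/\log k)$. For achievability, discard surplus examples, and predict uniformly on the exceptional event. For the converses, give the learner extra examples to equalize the counts. Neither change affects the limit of $s$.

### A.6 Proof of Corollary 1

Let $\epsilon=0$ and write $q=q_{\rm metric}$. Then $A=W$, $\eta=s$ and $q=\int u^2d\omega<1$.

**Linear sharing.** Make the reduction of Appendix A.4, and put $G=AA^T/d$. Then
$$\mathbb E[WM^T\mid G]=\tau dG,\qquad \mathbb E[MM^T\mid G]=d\big(\tau^2G+(1-\tau^2)I\big).$$
By least squares, the best $K$ is $\tau G(\tau^2G+(1-\tau^2)I)^{-1}$. Its error per entry is $\frac1k\mathbb E\operatorname{tr}[G(I+sG)^{-1}]$, which tends to
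$$e_{\rm lin}=\frac1\alpha\int\frac{x}{1+sx}\,d\nu(x)\ \ge\ 1-q.$$
Strict concavity of the integrand and (F3) give $e_{\rm lin}<1/(1+s\max(1,\alpha))$. Hence $\Gamma>\max(1,\alpha)$. Fact (F3) also gives $se_{\rm lin}\to1/\max(1,\alpha)$ as $s\to\infty$, and
$$1-e_{\rm lin}=(1+\alpha)s+O(s^2)\quad\text{as }s\to0.\tag{12}$$

**Upper bound on $\Gamma$.** Put $S=\Phi^T\Phi/d$. By (10) and the formula for $\mathbb E[Q\mid\Phi,M]$,
$$\int fu\,d\omega=\lim\frac1k\mathbb E\sum_if_ip_i\,\tilde{\mathbf a}_i^TS\tilde{\mathbf a}_i=\lim\frac1k\mathbb E\operatorname{tr}(S\tilde FQ^T).$$
Since $\mathbb E[\tilde F\mid\Phi,Q]=sSQ$, this equals $s\lim\mathbb E\operatorname{tr}(S^2)/k=s(1+\alpha)$.

Multiplying $\psi(u)=f$ by $u$ gives $u^2/(1-u^2)\le fu+\alpha su^2$. We integrate against the probability measure $\omega$ and apply Jensen's inequality to $x\mapsto x/(1-x)$:
$$\frac q{1-q}\le s(1+\alpha)+\alpha sq.$$
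This is the stated upper bound. Together with (12), it gives $\Gamma\to1+\alpha$ as $s\to0$.

**The limit $s\to\infty$.** By Lemma 2,
$$s(1-q)=\frac{\tau^2}\alpha\int_{(0,\infty)}f\,v\,(1-u^2)\,d\mu.\tag{13}$$
From (1) we get $f(1-u^2)\le1$ and $f\le\alpha\tau/(\tau v-1)$. Hence $1/\tau<v\le1/\tau+\alpha/f$, and the integrand is at most $1/\tau+\alpha$.

Substitute $f=sx$ and $m_s=s(1-u^2)$, and note that $m_s\le1/x$. The equation $\psi(u)=f$ becomes
$$\frac{x\,m_s}u+\frac{\alpha m_s}{1+m_s}=1.$$
As $s\to\infty$, both $u$ and $v$ tend to 1, locally uniformly in $x>0$. By (F3), $m_s\to m(x)$, so the integrand of (13) tends to $x\,m(x)$ locally uniformly.

Next, $F/s=A^TA/d+s^{-1/2}A^TZ/d$. By Weyl's inequality, the law of $f/s$ under $\mu$ tends to $\nu$. These laws have the same atom at zero, so their restrictions to $(0,\infty)$ converge as well. Symmetrizing in $x$ and $x'$ gives
$$s(1-q)\to\frac1\alpha\iint_{x>0}\frac{x}{x+x'}\,d\nu(x')\,d\nu(x)=\frac{1-(1-\alpha)_+^2}{2\alpha}.$$
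The right side is $1-\alpha/2$ for $\alpha\le1$ and $1/(2\alpha)$ for $\alpha\ge1$. Its reciprocal is the limit of $\Gamma$.

**Noisy metrics.** The number $q_0$ depends only on $(\alpha,\tau)$. The exact case shows that $q_0>\tau^2$, and that $q_0=(1+\alpha)\tau^2+o(\tau^2)$ as $\tau\to0$. The first fact and (3) give $\Gamma>1$.

As $s\to0$, we have $\gamma\to r$ and $\tau^2\sim r^2s$, so $q_{\rm metric}\sim(1+\alpha r^4)s$. As $s\to\infty$ with $r<1$, we have $\gamma=O(1/s)$, so $1-q_{\rm metric}=1/(1+s)+O(s^{-2})$. These give the two stated limits. ∎
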